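# The Price of Free Signals: A Sharp Communication Threshold for Federated Group Relative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Group Relative Policy Optimization (GRPO) lets institutions train a reasoning model without pooling their prompts. The recent Fed-GRPO method weights clients and prompts by reward statistics that GRPO computes anyway. However, these weights move with the model, and the existing guarantee stops at a *drift floor* whose size is assumed. We determine this floor and the cost of going below it. Let $\lambda$ be the calibration strength, let $\Delta^2$ bound the variance of prompt accuracy *within* each client, and set $\tau=\Delta^2+\lambda$. For smooth nonconvex policies with $d$ parameters and at least five clients, we prove that (i) an $\epsilon$-stationary point costs $\tilde O(d/\epsilon^2)$ bits when $\epsilon\ge C\tau$; (ii) every randomized protocol needs $(c\sqrt\tau/\epsilon)^{d-O(1)}$ bits when $\epsilon\le c\tau$; and (iii) for fixed $\tau>0$, exhaustive search attains the optimal exponent of $1/\epsilon$ up to an additive constant. The floor on the gradient norm is therefore $\Theta(\Delta^2+\lambda)$, and the cost jumps from polynomial to $\epsilon^{-\Theta(d)}$ across it.

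## 1 Introduction

Group Relative Policy Optimization (GRPO) [1] is a standard method for teaching language models to reason from verifiable rewards. With binary rewards, it ascends a fixed function of the prompt accuracies [2]. Its stationary points can therefore be found by gradient methods, even when the prompts are spread over many clients.

Fed-GRPO, proposed by Guo et al. [3], weights each client by its reward standard deviation and each prompt by its gap to the global mean reward. These statistics cost almost nothing to compute or transmit, but they make the objective depend on the model being trained. The analysis in [3] assumes a bound on the resulting drift and proves convergence up to a floor. This leaves a basic question: *how large is the floor that these signals create, and how much communication does it take to get below it?*

One might expect a better algorithm to remove the floor, since only a few scalars are fed back. Slower weight updates, momentum and error feedback are all natural candidates. We show that none of them can succeed in the worst case. Below the floor, no protocol is much cheaper than sending the private data.

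Our contributions are as follows. i) We show that the optimal floor has order $\Delta^2+\lambda$, where **signal-weighted aggregation** contributes the within-client variance $\Delta^2$ and **global reward calibration** contributes its strength $\lambda$. ii) We prove that a constant factor below this floor, $\epsilon^{-d/2+O(1)}$ bits are already necessary. For fixed $\Delta$ and $\lambda$, not both zero, the exponent rises to $d-O(1)$ as $\epsilon\to0$. iii) We obtain these bounds from a construction of independent interest: adding one public planar rotation to the sum of two private gradient fields makes finding a zero nearly as costly as exhaustive search.

## 2 Preliminary

### 2.1 Group Relative Policy Optimization

Let $p_q(\theta)$ be the probability that the policy answers prompt $q$ correctly. GRPO draws $G\ge2$ rollouts. If $j$ of them succeed, their reward standard deviation is $\hat\sigma_j=\sqrt{j(G-j)}/G$. We take responses of equal length and, as in the experiments of [3], no KL penalty.

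The mean score of a correct response is $\nabla p_q/p_q$, and that of an incorrect one is $-\nabla p_q/(1-p_q)$. Given $j$, the expected on-policy gradient is therefore $\hat\sigma_j\nabla p_q/(p_q(1-p_q))$, up to the constant length factor. Write $\mathbb E_p$ for expectation over $j\sim\mathrm{Bin}(G,p)$, and define
$$S(p)=\mathbb E_p[\hat\sigma_j],\qquad H(p)=\int_0^p\frac{S(x)}{x(1-x)}\,dx .$$
Both are polynomials, and $H'>0$ on $[0,1]$. The expected GRPO gradient is $\nabla H(p_q)$, as in [2].

### 2.2 Fed-GRPO

Client $k\in\{1,\dots,K\}$ holds at least two prompts, and $\operatorname{avg}_k$ denotes the average over them. Its statistics are $\mu_k=\operatorname{avg}_k p_q$ and $\sigma_k=\operatorname{avg}_k S(p_q)$. For $\lambda\in[0,1]$ and $\varepsilon_\sigma>0$, the calibration weights are
$$\omega_j=1+\lambda\tanh\frac{\bar\mu-j/G}{\bar\sigma+\varepsilon_\sigma},\qquad \bar\mu=\frac1K\sum_k\mu_k,\qquad \bar\sigma^2=\frac1{K-1}\sum_k(\mu_k-\bar\mu)^2 .$$
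With large prompt batches, the local and aggregated gradients are
$$g_k=\frac{1}{\operatorname{avg}_k\mathbb E_{p_q}[\omega_j]}\operatorname{avg}_k\left[\frac{\mathbb E_{p_q}[\omega_j\hat\sigma_j]}{p_q(1-p_q)}\nabla p_q\right],\qquad V(\theta)=\frac{\sum_k\sigma_kg_k}{\sum_k\sigma_k}. \tag{1}$$
We call $\theta$ *$\epsilon$-stationary* if $\|V(\theta)\|\le\epsilon$. The field $V$ is the population version of the gradient bounded in Theorem 1 of [3], with all statistics evaluated at the current model.

### 2.3 Communication Model

Each client knows the functions $p_q$ of its own prompts. The clients and the server have unlimited computation and shared randomness, and may exchange arbitrary messages. The server must output an $\epsilon$-stationary point with probability at least $2/3$. The cost is the total number of bits sent.

## 3 Analysis on the Fed-GRPO Update

We identify vector fields with 1-forms. By (1), $\sum_k\sigma_kg_k$ is the pullback under $\theta\mapsto p(\theta)$ of a form
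$$\alpha=\sum_q a_q(p)\,dp_q,\qquad a_q>0,$$
on the space of accuracy vectors. If $\alpha$ is a positive multiple of a gradient, then $\alpha\wedge d\alpha=0$. We call $\alpha\wedge d\alpha$ the *twist*. Three observations, proved in the appendices, locate the floor.

**Observation 1: Fed-GRPO nearly has a fixed objective.** Let
$$J_k=\operatorname{avg}_kH(p_q),\qquad \Psi'=S\circ H^{-1},\qquad U=\sum_k\Psi(J_k).\tag{2}$$
The weight $\sigma_k$ differs from $\Psi'(J_k)$ by a Jensen gap, which is at most a constant times the within-client variance $\Delta^2$. Calibration changes the update by $O(\lambda)$. *This gives the upper bound on the floor.*

**Observation 2: Aggregation has twist of order $\Delta^2$.** Near accuracy $1/2$, a client can raise $J_k$ while its accuracies are concentrated and $\sigma_k$ is large. It can then lower $J_k$ while they are spread out and $\sigma_k$ is smaller. The accuracies return to their starting values, yet the update registers net progress.

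**Observation 3: Calibration has twist of order $\lambda$.** Through $\bar\mu$ and $\bar\sigma$, one client's accuracy changes the relative weights of two others. This creates twist even when $\Delta=0$.

## 4 Methodology

We turn twist into a lower bound by a reduction from End-of-Line, in which two parties search for the end of a path in a jointly defined graph. The reduction has three components.

**Paths on a circle.** We draw each path as a tube that winds around a circle, once per vertex. Ascent on a bounded objective cannot follow an exponentially long tube at constant slope, but a circulating force can. We arrange that the field is small only near the ends of paths.

**One public rotation.** A constant number of auxiliary coordinates replaces the circulating force by the linear field $x_1\,dx_2-x_2\,dx_1$. The same device splits the remainder into two gradients, each known to one client.

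**Transfer to accuracies.** Twist of size $\tau$ lets Fed-GRPO supply this rotation. We stretch only the two rotating coordinates, by $\tau^{-1/2}$. The tubes then have width about $\epsilon/\sqrt\tau$, which gives the base of the lower bound.

## 5 Communication Analysis

The parameter $\theta$ ranges over the unit ball of $\mathbb R^d$. Fix an interval $I=[\iota,1-\iota]$ with $0<\iota<1/2$, and let $\Delta\in[0,1]$.

**Assumption 1** (Smoothness). Each $p_q$ is $C^2$, takes values in $I$, and satisfies $\|\nabla p_q\|\le1$ and $\|\nabla^2p_q\|_{\rm op}\le1$.

**Assumption 2** (Confinement). $\langle\nabla p_q(\theta),\theta\rangle\le0$ whenever $\|\theta\|=1$.

**Assumption 3** (Within-client variance). $\operatorname{avg}_k(p_q-\mu_k)^2\le\Delta^2$ for all $k$ and $\theta$.

Every such instance is realized by a two-response softmax policy with logit $\log(p_q/(1-p_q))$. An exact stationary point always exists. Indeed, if $\Pi$ is projection onto the ball, then $\theta\mapsto\Pi(\theta+V(\theta))$ has a Brouwer fixed point, and Assumption 2 forces $V=0$ there.

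Let $\mathrm{CC}(d,\epsilon)$ be the least worst-case cost of a protocol under these assumptions. The following theorem is proved in Appendices A and B.

**Theorem 1.** *Let $K\ge5$ and $\tau=\Delta^2+\lambda$. There are constants $c\in(0,1)$ and $C$, depending only on $K,G,\varepsilon_\sigma,I$, and an absolute constant $d_0$, such that the following hold for $0<\epsilon\le1/2$.*

*(a) If $\epsilon\ge C\tau$, then $\mathrm{CC}(d,\epsilon)\le C\,d\,\epsilon^{-2}\log(1/\epsilon)$.*

*(b) If $\epsilon\le c\tau$ and $d>d_0$, then*
$$\left(\frac{c\sqrt\tau}{\epsilon}\right)^{d-d_0}\le\ \mathrm{CC}(d,\epsilon)\ \le\left(\frac C\epsilon\right)^{d+1}.$$

*The upper bounds hold for every $K\ge2$. So does the lower bound when $\lambda\le c\Delta^2$.*

Theorem 1 identifies the floor on the gradient norm as $\Theta(\Delta^2+\lambda)$. Part (a) is attained by the projected Fed-GRPO update with one local step. Once $\epsilon\le c^2\tau$, the lower bound is at least $\epsilon^{-(d-d_0)/2}$, so $\log\mathrm{CC}=\Theta(d\log(1/\epsilon))$ for $d\ge2d_0$. Any method that sends polynomially many bits per round then needs exponentially many rounds.

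The heterogeneity in this floor lies within clients; the differences between client means are unrestricted. Partitioning prompts by difficulty, as in the experiments of [3], is thus favorable to the extent that it keeps $\Delta$ small. An IID partition gives each client roughly the full variance of the dataset.

In the hard instances, two clients each hold $O(N)$ private bits, and every protocol sends $N/\operatorname{polylog}N$ bits. Here $N$ is exponential in $d$, as it must be, since clients can always send their data.

The proof also gives a remedy that changes the target. With $\lambda=0$ and $\sigma_k$ replaced by $S(H^{-1}(J_k))$, the update is proportional to $\nabla U$. The bound in (a) then holds for all $\epsilon$ and $\Delta$. Since $H$ is a polynomial of degree less than $G$, the existing success counts give an unbiased estimate of $J_k$.

## 6 Related Work

Fed-GRPO [3] and FGRPO [4] both come with upper bounds that contain error floors. Davis and Recht [2] identify the objective of GRPO with binary rewards. Charles and Rush [5] show that multiple local steps can make federated averaging non-conservative. The effect studied here is present with a single step. The twist is the classical Frobenius obstruction, and the loop in Observation 2 is what consumer theory calls a Ville cycle [6].

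Encoding paths as tubes goes back to Hirsch, Papadimitriou and Vavasis [7], with a Euclidean version by Rubinstein [8]. Communication bounds for fixed points were developed in [9, 10, 11, 12]. We use the End-of-Line bound of Göös and Rubinstein [11], and our auxiliary coordinates adapt the imitation gadgets of this literature. Ganor, Karthik and Pálvölgyi [12] prove a $2^{\Omega(d)}$ bound at constant accuracy for the mean of two arbitrary Lipschitz maps. Anagnostides et al. [13] prove a computational threshold for performative stability by encoding a $d$-dimensional fixed-point problem in the distribution shift. In our setting, the feedback is a prescribed function of a few scalars, the field is within $O(\tau)$ of a rescaled gradient, and the bound tracks both $\tau$ and $\epsilon$.

## 7 Conclusion

Fed-GRPO's reward signals are cheap to transmit, but consistency with them beyond accuracy $\Theta(\Delta^2+\lambda)$ takes exponential communication. This is a worst-case result for nonconvex policies and does not predict benchmark accuracy. It leaves open the exact base of the exponential as $\tau\to0$, which lies between $\sqrt\tau/\epsilon$ and $1/\epsilon$, and the calibration floor for fewer than five clients.

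## A Proof of the Upper Bounds

Constants $c,C>0$ may change from line to line and depend only on $K,G,\varepsilon_\sigma,I$. A function is *bounded in $C^2$* if its value, gradient norm and Hessian operator norm are at most $C$.

Since $\omega_j\ge1-\tanh(1/\varepsilon_\sigma)>0$, equation (1) gives, for accuracies in $I$,
$$\sum_k\sigma_k\in[c,C],\qquad \sum_qa_q\in[c,C],\qquad \sum_q|a_q(p)-a_q(p')|\le C\max_q|p_q-p'_q|.\tag{3}$$
In particular, $V$ is $C$-Lipschitz. At any public point, the parties can compute $V$ and $\sum_k\sigma_kg_k$ to error $c\epsilon$ using $Cd\log(1/\epsilon)$ bits. They first announce their rounded statistics, and then round each $g_k$ to a net of size $(C/\epsilon)^d$.

**Exhaustive search.** Evaluate $V$ in this way on a $c\epsilon$-net of the unit ball, and output the best point. Since $V$ has a zero, this proves the upper bound in (b).

**Part (a).** We have $\sigma_k=\operatorname{avg}_k\Psi'(H(p_q))$. In the Taylor expansion about $J_k$, the linear term averages to zero, so $|\sigma_k-\Psi'(J_k)|\le C\Delta^2$. Also, $|\omega_j-1|\le\lambda$ gives $\|g_k-\nabla J_k\|\le C\lambda$. Hence
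$$\Big\|\sum_k\sigma_kg_k-\nabla U\Big\|\le C\tau.\tag{4}$$

The function $U$ is bounded and $L$-smooth for a constant $L$. Put $\epsilon'=c\epsilon$. When $\epsilon\ge C\tau$, the estimate $\hat g$ of $\sum_k\sigma_kg_k$ is within $\epsilon'$ of $\nabla U$. Iterate $\theta^+=\Pi(\theta+\hat g/L)$, and write $D=\theta^+-\theta$. Projection gives $\langle\hat g,D\rangle\ge L\|D\|^2$, so
$$U(\theta^+)-U(\theta)\ge\tfrac L2\|D\|^2-\epsilon'\|D\| .$$
A step with $L\|D\|\ge4\epsilon'$ therefore gains at least $4\epsilon'^2/L$. Within $C\epsilon^{-2}$ rounds, some step has $L\|D\|<4\epsilon'$.

At that step, $\hat g-LD=\nu\theta^+$ with $\nu\ge0$, and $\nu=0$ unless $\|\theta^+\|=1$. Thus $\|\nabla U(\theta^+)-\nu\theta^+\|\le9\epsilon'$. Assumption 2 gives $\langle\nabla U(\theta^+),\nu\theta^+\rangle\le0$, so $\|\nabla U(\theta^+)\|\le9\epsilon'$. By (3) and (4), $\theta^+$ is $\epsilon$-stationary. ∎

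## B Proof of the Lower Bound

### B.1 End-of-Line

Fix a digraph on $\{1,\dots,N\}$. Alice and Bob each hold one symbol per edge, and a fixed Boolean function of the two symbols decides whether the edge is *active*. Vertex $1$ is a *solution* if its active in- and out-degrees are not $(0,1)$. Any other vertex is a solution if these degrees are neither $(0,0)$ nor $(1,1)$.

**Lemma 1** ([11], Lemmas 3 and 4). *There are a fixed finite alphabet and a fixed Boolean function such that, for all large $N$, finding a solution on some digraph of bounded degree takes $N/\log^{O(1)}N$ bits of randomized communication.*

We have excluded isolated vertices from the solutions. This can only make the problem harder, and it allows padding to any $N$.

### B.2 Two Gradients and One Rotation

All constants in this subsection are absolute.

**Lemma 2.** *Let $n\ge3$ and $R\ge C$ be integers, and let $N=\lfloor(cR)^{n-1}\rfloor$. Use coordinates $\xi=(\zeta,t,v)$, where $\zeta\in\mathbb R^{n+2}$, $t\in\mathbb R$, $v=(x_1,x_2,u)$, and $u$ has constant dimension. From their inputs to Lemma 1, Alice can define a function $E_1$ and Bob a function $E_2$ such that:*

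1. *Both are bounded in $C^2$ and supported in $\{\|\zeta\|\le5R,\ \|(t,v)\|\le C\}$.*
2. *For the field*
$$W=x_1\,dx_2-x_2\,dx_1+d(E_0+E_1+E_2),\qquad E_0=-\tfrac12\|(t,v)\|^2-\tfrac14\sqrt{1+\|\zeta\|^2},$$
*any point with $\|W(\xi)\|<c(1+\|(t,v)\|)$ yields a solution after $O(\log N)$ further bits.*

*Proof.* The parties can test vertex 1 with $O(1)$ bits, so for claim 2 we assume it is not a solution. Add an always-active edge $e_0$ that enters vertex 1 and has no tail.

A *passage* $\pi=(e,i,e')$ consists of a vertex $i$, a non-loop edge $e$ entering it, and a non-loop edge $e'$ leaving it. It is *open* if the active edges at $i$ are exactly $e$ and $e'$. An edge other than $e_0$ is *loose* if it lies in exactly one open passage. Its other endpoint is then a solution, so it suffices to locate a loose edge.

**Step 1: Placing the graph.** We choose points $P_i,P_e\in\mathbb R^n$ of norm at most $R$, one for each vertex and each non-loop edge, with $P_{e_0}=0$ and
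$$\|(1-a)(P_i-P_{i'})+a(P_e-P_{e'})\|\ge10\qquad(0\le a\le1)\tag{5}$$
whenever $i\ne i'$, $e\ne e'$, $i$ is an endpoint of $e$, and $i'$ is an endpoint of $e'$.

Draw the points independently and uniformly from the ball of radius $R/2$. For fixed $a$, one coefficient is at least $1/2$, so the norm in (5) is below $11$ with probability at most $(44/R)^n$. The norm is $2R$-Lipschitz in $a$. Testing $a\in\{0,1/R,\dots,1\}$ shows that (5) fails with probability at most $88(44/R)^{n-1}$. Each such event shares variables with $O(N)$ others. For small $c$, the Lovász local lemma gives a placement with no failure. Translate it so that $P_{e_0}=0$.

Taking $a=1$ in (5) shows that the points of distinct edges are at distance at least $10$.

**Step 2: The tubes.** Write $\zeta=(w,z)\in\mathbb R^2\times\mathbb R^n$. Near a circle through the origin, use the coordinates
$$w=\big((R+r)\sin(s/R),\ (R+r)\cos(s/R)-R\big),\qquad |r|<10,$$
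with $s$ taken modulo $\ell=2\pi R$. Here $\nabla s\perp\nabla r$, $\|\nabla r\|=1$ and $1/2\le\|\nabla s\|\le2$, and both Hessians are bounded. Functions supported in this band are extended by zero.

For $\pi=(e,i,e')$, let $\Gamma_\pi(s)$ move along a segment from $P_e$ to $P_i$ during $[R,2R]$, and from $P_i$ to $P_{e'}$ during $[3R,4R]$. It is constant otherwise. Use the same smooth time profile for all passages, so that $\Gamma_\pi'$ and $\Gamma_\pi''$ are bounded. By (5), passages at distinct vertices are at distance at least $10$ at equal times.

Choose a smooth $\chi$ with bounded derivatives that is supported in $[-2,\ell-1]$, nondecreasing on $[-2,-1]$, and equal to $1$ on $[-1,\ell-2]$. Require also that $\chi(s)^2+\chi(s+\ell)^2=1$ for $|s|\le10$. Define
$$\psi_\pi=\sum_{s'\equiv s\ (\mathrm{mod}\ \ell)}\chi(s')\big(1-r^2-\|z-\Gamma_\pi(s')\|^2\big)_+^3,\qquad \beta=\sum_{\pi\text{ open}}\psi_\pi^2 .$$
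Each $\psi_\pi$ is bounded in $C^2$. Two of them have disjoint supports unless their passages share a vertex or an edge.

For fixed $s$, the function $\beta$ is a sum of disjoint bumps $(1-\rho^2)_+^6$, where $\rho$ is the distance in $(r,z)$ to the center of the bump. Each bump has coefficient $1$, except that for $s\in[-2,-1]$ the bumps at $P_{e_0}$ and at loose edges have coefficients in $[0,1]$. In particular,
$$\beta=\chi(s)^2(1-r^2-\|z\|^2)_+^6\qquad\text{for }|s|\le10,\ \|z\|\le5.\tag{6}$$

Let $O=\{\|\zeta\|\le4\}$, and let $Z$ be the set where $\|z-P_e\|\le1$ for some loose edge $e$. The exceptional bumps lie in $O\cup Z$. Outside this set, $1/4\le\beta\le3/4$ implies $\rho^2\ge1/24$ and $12\rho(1-\rho^2)^5\ge1/2$. Therefore:

(∗) If $\zeta\notin O\cup Z$ and $1/4\le\beta\le3/4$, then $\beta$ has derivative at least $1/2$ along a unit vector orthogonal to $\nabla s$.

**Step 3: A field that is small only over $Z$.** Fix the following smooth nonnegative functions.

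- $\varrho$ is nonincreasing, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$.
- $\phi_1$ is nonincreasing, is constant for $t\le-5$, and vanishes for $t\ge-2$. It has $\phi_1'(t)=2t$ on $[-4,-3]$ and $\phi_1(-3)=1$.
- $\phi_2$ is nonincreasing, is constant for $t\le-4$, and vanishes for $t\ge2$. It has $\phi_2'=-4$ on $[-3,1]$.
- $\eta_+$ equals $1$ on $[-5,-4]$ and is supported in $(-6,-7/2)$.
- $\eta_-$ equals $1$ on $[-3,-2]$ and is supported in $(-7/2,-1)$.

With $\zeta_*=(-3,0,\dots,0)$, set
$$m_+=\eta_+(t)\varrho(|r|)\varrho(\|z\|/R),\qquad m_-=\eta_-(t)\varrho(|r|)\varrho(\|z\|/R)\big(1-\varrho(\|\zeta-\zeta_*\|)\big),$$
$$f=-\tfrac12t^2-\tfrac14\sqrt{1+\|\zeta\|^2}+\phi_1(t)\beta+\phi_2(t)\varrho(\|\zeta\|),$$
$$Y=df+M(m_+^2-m_-^2)\,ds.$$
Since $\|\nabla_\zeta f\|\le C$, we can fix the constant $M\ge2(C+1)$. We claim that
$$\|Y(\zeta,t)\|\ge c\qquad\text{whenever }\zeta\notin Z.\tag{7}$$

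*Suppose first that $\zeta\notin O$.* The $\phi_2$ term vanishes, and the square-root term has gradient norm in $[1/5,1/4]$. There are four cases.

- If $t\ge-1$, then $\phi_1=m_\pm=0$, so $\|Y_\zeta\|\ge1/5$.
- If $t<-1$, and either $\beta=0$ or $t\notin(-5,-2)$, then $Y_t=-t\ge1$.
- If $\beta>0$ and $t\in[-5,-4]\cup[-3,-2]$, then $|m_+^2-m_-^2|=1$, so $\|Y_\zeta\|\ge1$. Here we use that, by (6), any point with $\beta>0$ and $\|\zeta-\zeta_*\|<3$ lies in $O$.
- If $t\in[-4,-3]$, then $Y_t=|t|(1-2\beta)$ and $\phi_1\ge1$. Either $|Y_t|\ge3/2$, or (∗) gives $\|Y_\zeta\|\ge1/2-1/4$.

*Suppose now that $\zeta\in O$.* Replacing $(s,r)$ by the Cartesian coordinates $w$ changes $Y$ by $O(1/R)$, uniformly in $t$. As $R$ is large, it suffices to prove (7) after this replacement.

The two radial terms of $f$ have total $\zeta$-gradient $-\Theta\zeta$, with $\Theta\ge1/17$. By (6), the $(r,z)$-gradient of $\phi_1\beta$ is a nonpositive multiple of $(r,z)$. Hence $\|(r,z)\|\le17\|Y\|$. Since $Y$ is $C$-Lipschitz, it suffices to treat the axis $(r,z)=0$. There,
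$$Y_s=\phi_1\,(\chi^2)'-\Theta s+M(m_+^2-m_-^2),\qquad Y_t=-t+\phi_1'\chi^2+\phi_2'\,\varrho(|s|).$$
If $-4\le s\le-1$, then $m_-=0$ and $Y_s\ge1/17$. If $s\ge-1$, then $\chi=1$, and the following cases complete the proof of (7).

| Range | Bound |
|---|---|
| $t\le-5$ | $Y_t\ge5$ |
| $-5\le t\le-4$ | $Y_s\ge1$ |
| $-4\le t\le-3$ | $Y_t\le-3$ |
| $t\ge-3$ and $s\le1$ | $Y_t\le-t+\phi_2'\le-1$ |
| $t\ge-3$ and $s\ge1$ | $Y_s\le-1/17$ |

**Step 4: Splitting the field.** Define the public functions
$$X_1=\sqrt M(m_++m_-)\cos s,\qquad X_2=\sqrt M(m_+-m_-)\sin s.$$
They are well defined because $R$ is an integer. Since $m_+$ and $m_-$ have disjoint supports,
$$X_1\,dX_2-X_2\,dX_1=M(m_+^2-m_-^2)\,ds .$$

The graph has bounded degree, so we can color the passages with constantly many colors such that the $\psi_\pi$ of each color have disjoint supports. For each color and each possible list $\mathsf a$ of Alice's symbols at a vertex, define one coordinate of vectors $A$ and $B$ by summing over passages of that color:
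$$A_{\text{color},\mathsf a}=\sum_\pi\mathbf 1[\text{Alice's list at }\pi\text{ is }\mathsf a]\,\psi_\pi,$$
$$B_{\text{color},\mathsf a}=\phi_1(t)\sum_\pi\mathbf 1[\mathsf a\text{ and Bob's list make }\pi\text{ open}]\,\psi_\pi.$$
These vectors have constant dimension and are bounded in $C^2$. Alice knows $A$, Bob knows $B$, and $\langle A,B\rangle=\phi_1\beta$.

Let $E_i=\varrho(\|v\|/L_1)\,\varrho(|t|/L_2)\,E_i^\circ$, where
$$E_1^\circ=\phi_2(t)\varrho(\|\zeta\|)+x_1(X_1+X_2)+x_2(X_2-X_1)-\tfrac12(X_1^2+X_2^2)+\langle u,A\rangle-\tfrac12\|A\|^2,$$
$$E_2^\circ=\langle u,B\rangle-\tfrac12\|B\|^2 .$$
The $E_i^\circ$ are affine in $v$ with bounded coefficients. Hence $\|\nabla_v(E_1+E_2)\|\le C_1$ for all $L_1,L_2\ge1$, and we take $L_1=C_1+2$. Then $|\partial_t(E_1+E_2)|\le C_2$ for all $L_2\ge1$, and we take $L_2=C_2+2$. This proves claim 1, and also
$$\|W_v\|\ge\|v\|-C_1,\qquad |W_t|\ge|t|-C_2.\tag{8}$$

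Suppose $\|W(\xi)\|\le1$. By (8), both cutoffs equal $1$ within distance $2$ of $\xi$. In that region,
$$W_u=A+B-u,\qquad W_{x_1}=-(x_1-X_1)-(x_2-X_2),\qquad W_{x_2}=(x_1-X_1)-(x_2-X_2).$$
Thus $v$ is within $\|W(\xi)\|$ of $v_*(\zeta,t)=(X_1,X_2,A+B)$.

On the graph $v=v_*$, substitution gives $E_0+E_1+E_2=f$, so $W$ pulls back to $Y$. Both $W$ and $v_*$ are $C$-Lipschitz, whence $\|Y(\zeta,t)\|\le C\|W(\xi)\|$. With (7) and (8), this shows that $\|W\|\ge c(1+\|(t,v)\|)$ whenever $\zeta\notin Z$.

Finally, if $\zeta\in Z$, the nearest $P_e$ to $z$ belongs to a loose edge. The parties name it and test its endpoints. ∎

### B.3 From Fields to Accuracies

A *chart of strength* $\gamma\in(0,1]$ is a map $\Xi$ from $\{y\in\mathbb R^3:\|y\|\le c\}$ to accuracy vectors with the following properties.

- Each $\Xi_q$ is bounded in $C^2$ and stays in $I$, at distance at least $c$ from its endpoints. Every within-client variance is at most $\Delta^2$.
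- The coordinate $y_1$ affects only client 1, and $y_2$ affects only client 2.
- The pullback $\Xi^*\alpha=\langle b(y),dy\rangle$ has $b_1(0),b_2(0)\ge c$. The first and second derivatives of $b$ are at most $C\gamma$, and $|\langle b,\operatorname{curl}b\rangle(0)|\ge c\gamma$.

The quantity $\langle b,\operatorname{curl}b\rangle$ is the twist in these coordinates.

**Lemma 3.** *If a chart of strength $\gamma$ exists, $\epsilon\le c\gamma$ and $d>d_0$, then $\mathrm{CC}(d,\epsilon)\ge(c\sqrt\gamma/\epsilon)^{d-d_0}$.*

*Proof.* Apply Lemma 2 with $n$ chosen so that $\xi\in\mathbb R^d$, and set $d_0=d-n+2$. This is an absolute constant. We choose $R$ at the end, with $R\sqrt\gamma$ at least a large constant.

**Scaling.** Put
$$\delta=\frac1{20R},\qquad\delta'=\frac{\delta}{\sqrt\gamma},\qquad\theta=(\delta\zeta,\ \delta t,\ \delta'x_1,\ \delta'x_2,\ \delta u).$$
From now on, derivatives and norms of forms are taken in $\theta$. Let $\widetilde W=\delta^2W$ and $\Omega=\delta\sqrt\gamma\,(1+\|(t,v)\|)$. Since $\delta'\ge\delta$ and $\delta^2/\delta'=\delta\sqrt\gamma$, every point that does not yield a solution satisfies
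$$\|\widetilde W\|\ge c\,\Omega.\tag{9}$$
As $R\sqrt\gamma$ is large, $E_1$ and $E_2$ are supported in $\|\theta\|<1/2$. The formula for $E_0$ then gives
$$\langle\widetilde W,\theta\rangle\le0\qquad\text{for }\|\theta\|\ge1/2.\tag{10}$$

**The instance.** Let $\mathsf B$ be the Jacobian of $b$ at $0$. The twist condition provides vectors $\mathbf n_1,\mathbf n_2\perp b(0)$, of norm at most $C$, with
$$\langle\mathsf B\mathbf n_1,\mathbf n_2\rangle-\langle\mathsf B\mathbf n_2,\mathbf n_1\rangle=2\gamma.$$
Define
$$\mathbf h=\delta'(x_1\mathbf n_1+x_2\mathbf n_2),\qquad Q=\tfrac12\langle\mathsf B\mathbf h,\mathbf h\rangle,\qquad \mathbf g=\left(\frac{\delta^2(E_0+E_1)-Q}{b_1(0)},\ \frac{\delta^2E_2}{b_2(0)},\ 0\right).$$
Then $\langle\mathsf B\mathbf h,d\mathbf h\rangle=dQ+\delta^2(x_1dx_2-x_2dx_1)$, and so
$$\langle b(0),d\mathbf g\rangle+\langle\mathsf B\mathbf h,d\mathbf h\rangle=\widetilde W.\tag{11}$$
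On the unit ball we have $\delta\|\xi\|\le1$. It follows that $\mathbf h$ and $\mathbf g$ are bounded in $C^2$, and that
$$\gamma(\|\mathbf h\|+\|\mathbf g\|)\le C\gamma\delta'(1+\|(t,v)\|)=C\Omega.\tag{12}$$

Let $F(\theta)=(\|\theta\|^2-1/4)_+^3$, which satisfies $F\le\|\nabla F\|$ on the ball. Define
$$y(\theta)=\kappa\mathbf h+\kappa^2\mathbf g,\qquad p_q(\theta)=\Xi_q(y(\theta))-\kappa C_0F(\theta).$$
The gradient of $\Xi_q(y(\theta))$ is $O(\kappa)$, so a large constant $C_0$ gives Assumption 2. A small constant $\kappa$ then gives Assumption 1. A common shift preserves variances, so Assumption 3 holds as well.

Client 1 depends only on Alice's input, and client 2 only on Bob's. All other clients are public.

**Its stationary points.** Expand $b$ about $0$ and use $\langle b(0),d\mathbf h\rangle=0$. By (11) and (12),
$$\langle b(y),dy\rangle=\langle b(0),dy\rangle+\langle\mathsf By,dy\rangle+O(\gamma\|y\|^2\|dy\|)=\kappa^2\widetilde W+O(\kappa^3\Omega).$$

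The shift by $F$ has two effects. First, it adds $-\kappa C_0(\sum_qa_q)\nabla F=-\nu\theta$, where $\nu\ge0$ vanishes for $\|\theta\|\le1/2$. Second, it changes the weights $a_q$. By (3), this contributes $O(\kappa^2C_0F)=O(\kappa\nu\|\theta\|)$. Therefore
$$\sum_k\sigma_kg_k=\kappa^2\widetilde W-\nu\theta+O\big(\kappa(\kappa^2\Omega+\nu\|\theta\|)\big).$$

At a point that does not yield a solution, (9) and (10) give
$$\|\kappa^2\widetilde W-\nu\theta\|\ge c(\kappa^2\Omega+\nu\|\theta\|).$$
Fix $\kappa$ small enough to absorb the error term. By (3), every such point has $\|V\|\ge c_*\sqrt\gamma/R$, for a constant $c_*>0$.

**Counting bits.** Choose $R=\lfloor c_*\sqrt\gamma/(2\epsilon)\rfloor$. The condition $\epsilon\le c\gamma$ makes $R\sqrt\gamma$ as large as required. Every $\epsilon$-stationary point now yields a solution.

Alice can simulate client 1, while Bob simulates the server and the other clients. By Lemma 1, the protocol costs at least $N/\log^{O(1)}N$ bits. Since $N=\lfloor(cR)^{n-1}\rfloor$ and $(n\log R)^{O(1)}\le C^{n-2}R$, this is at least $(c'R)^{n-2}$. ∎

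### B.4 Charts for Fed-GRPO

Write $\varphi=SH'$. This polynomial is positive on $(0,1)$ and vanishes at $0$ and $1$.

**Lemma 4** (Aggregation). *There is a constant $c_1>0$ such that, if $K\ge2$, $\Delta>0$ and $\lambda\le c_1\Delta^2$, a chart of strength $\Delta^2$ exists.*

*Proof.* Pair the prompts of client 1, and give each pair the accuracies $\mu_1\pm\sqrt\vartheta$. A leftover prompt gets accuracy $\mu_1$. The paired prompts form a fraction $\mathsf f\in[2/3,1]$ of the client's data. All prompts of client 2 get accuracy $\mu_2$, and all remaining prompts get $1/2$.

We work near $\mu_1^0=1/2$ and a fixed $\mu_2^0\ne1/2$ in the interior of $I$, so that $\bar\sigma>0$. Put $y_k=\int_{\mu_k^0}^{\mu_k}\varphi$ for $k=1,2$.

The pullback of $\alpha$ is analytic in the offset $\sqrt\vartheta$ and invariant under changing its sign. It can therefore be written as
$$\tilde b_1\,dy_1+\tilde b_2\,dy_2+\tilde b_3\,d\vartheta,$$
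with coefficients analytic in $(y_1,y_2,\vartheta,\lambda,\mathsf f)$ near $\vartheta=0$. When $\vartheta=\lambda=0$, we have $\tilde b_1=\tilde b_2=1$.

At $\lambda=0$ the form is $\sigma_1dJ_1+dy_2$, with twist $dy_2\wedge d\sigma_1\wedge dJ_1$. At $\mu_1=1/2$ and $\vartheta=0$, symmetry gives
$$d\sigma_1=\tfrac{\mathsf f}2S''(\tfrac12)\,d\vartheta,\qquad dJ_1=H'(\tfrac12)\,d\mu_1 .$$
Moreover, $S''<0$, because $S$ is the Bernstein polynomial of the strictly concave function $\sqrt{p(1-p)}$. The twist is therefore nonzero. By continuity, it has magnitude at least $c$ at $y_1=y_2=0$ whenever $\vartheta,\lambda\le c_1$, for a small constant $c_1$.

Substitute $\vartheta=c_1\Delta^2(2+y_3)/3$ with $|y_3|\le1$. The accuracies are bounded in $C^2$, and the variance is at most $\Delta^2$. The new coefficients are $b=(\tilde b_1,\tilde b_2,c_1\Delta^2\tilde b_3/3)$. Their first and second derivatives are $O(\Delta^2+\lambda)=O(\Delta^2)$, and the twist has magnitude at least $c\Delta^2$. ∎

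**Lemma 5** (Calibration). *If $K\ge5$ and $\lambda>0$, a chart of strength $\lambda$ exists, with all within-client variances zero.*

*Proof.* Give every prompt of client $k$ the accuracy $\mu_k$. Then $\alpha=\sum_kA_k\,d\mu_k$, where
$$A_k=\varphi(\mu_k)b_k,\qquad b_k=\frac{\mathbb E_{\mu_k}[\omega_j\hat\sigma_j]}{\mathbb E_{\mu_k}[\omega_j]\,\mathbb E_{\mu_k}[\hat\sigma_j]} .$$
After cancelling $\mu_k(1-\mu_k)$, the function $b_k$ is positive and analytic on the connected set $\{\mu\in[0,1]^K:\bar\sigma>0\}$, jointly with $\lambda\in[0,1]$. It equals $1$ at $\lambda=0$, so $l_k=\lambda^{-1}\log b_k$ extends analytically to $\lambda=0$.

In the variables $\mu_1,\mu_2,\mu_3$, the twist is $\lambda T$, where
$$T=A_2A_3\,\partial_1(l_2-l_3)+A_3A_1\,\partial_2(l_3-l_1)+A_1A_2\,\partial_3(l_1-l_2).$$

We claim that, for every $\lambda\in[0,1]$, $T$ is nonzero somewhere in the interior of $I^K$. Otherwise, by analyticity, $T$ vanishes wherever $\bar\sigma>0$. Set $\mu_1=i\in\{0,1\}$, so that $A_1=0$. Then $\partial_1(l_2-l_3)=0$ for $\mu_2,\mu_3\in(0,1)$, and by continuity also for $\mu_2=0$, $\mu_3=1$. At these values,
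$$l_2-l_3=\Lambda(\bar\mu,\bar\sigma):=\frac1\lambda\log\frac{\omega_1\,\omega_G}{\omega_0\,\omega_{G-1}} .$$
The chain rule gives
$$\frac1K\,\partial_{\bar\mu}\Lambda+\frac{i-\bar\mu}{(K-1)\bar\sigma}\,\partial_{\bar\sigma}\Lambda=0.\tag{13}$$
As $\mu_4$ and $\mu_5$ vary, $(\bar\mu,\bar\sigma)$ covers an open set. Since $\Lambda$ is analytic on the half-plane $\bar\sigma>0$, equation (13) holds on that entire half-plane, for both values of $i$. Subtracting the two identities gives $\partial_{\bar\sigma}\Lambda=0$.

However, $\lambda^{-1}\log\omega_j$ is strictly decreasing in $j$, including in the limit $\lambda=0$. Hence $\Lambda<0$, while $\Lambda\to0$ as $\bar\sigma\to\infty$. This contradiction proves the claim.

By compactness of $[0,1]$, there are finitely many interior points with $\bar\sigma>0$ such that, for each $\lambda$, one of them has $|T|\ge c$. Call it $\mu^0$. Freeze $\mu_4,\dots,\mu_K$, and put $y_k=\int_{\mu_k^0}^{\mu_k}\varphi$ for $k\le3$. The pullback is $\sum_{k\le3}e^{\lambda l_k}dy_k$. Its coefficients have first and second derivatives $O(\lambda)$, and its twist has magnitude at least $c\lambda$. ∎

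**Completing the proof of Theorem 1(b).** Since $0<\epsilon\le c\tau$, we have $\tau>0$. If $\lambda\le c_1\Delta^2$, use Lemma 4. Otherwise, use Lemma 5. In either case there is a chart of strength $\gamma\ge c\tau$, and Lemma 3 gives the lower bound. The first case needs only $K\ge2$. ∎
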